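\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\rmax}{R_{\max}}
\newcommand{\eps}{\epsilon}
\renewcommand{\hat}{\widehat}

\title{Shortening the Analysis of Planner Overfitting\\ in Model-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that distrusts its model can confine itself to a restricted set of policies. \citet{arumugam18} bound the cost of doing so with a general theorem, which two lemmas turn into a finite-sample guarantee for epsilon-greedy planning. We prove all of these results at full strength. Our main simplification is a direct proof of the finite-sample guarantee, with a smaller estimation term, that subtracts Bellman relations twice and applies Hoeffding's inequality. It needs neither the general theorem nor any series expansion. The general theorem itself takes one line, but that line is a textbook argument and we do not improve on it. We show that, in a limited but precise sense, none of its steps can be saved.
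\end{abstract}

\section{Introduction}

In model-based reinforcement learning, an agent estimates the dynamics of its environment and then optimizes its behavior against the estimate. The optimization tends to favor policies whose values the model overstates. \citet{jiang15} showed that a shorter planning horizon limits the damage, much as a smaller hypothesis class limits overfitting in supervised learning.

\citet{arumugam18} carried this idea over to arbitrary policy classes. Their Theorem~1 bounds the planner's loss by the cost of the restriction plus twice the worst evaluation error in the class. Their Lemma~1, for whose proof they refer to \citet{jiang15}, controls the evaluation error of a sampled model. Their Lemma~2, which occupies most of their analysis, controls the cost of restricting to epsilon-greedy policies. Chained together, the three results give a finite-sample guarantee for epsilon-greedy planning.

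This paper asks how simply these results can be proved. For their Theorem~1 taken alone, we fall short of beating the simplest known proof. The proof below is shorter than theirs, but it is the standard argument for empirical risk minimization \citep[Lemma~4.2]{shalev14}. For their Lemma~2 and for the finite-sample guarantee, we give proofs simpler than any we know of. The idea is to compare the true optimal value directly with the value that the planner computes. Dropping the exploration term from the planner's Bellman equation leaves an inequality with discount $\gamma(1-\eps)$, and this one inequality handles exploration and model error together.

Section~\ref{s:definitions} fixes notation, and Section~\ref{s:restricted} proves the bounds. Section~\ref{s:premises} examines how much room is left to shorten the proof of the general theorem. Section~\ref{s:related} traces the ideas to earlier work, and Section~\ref{s:conclusion} closes.

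\section{Definitions}
\label{s:definitions}

The environment is a Markov decision process (MDP) $M=\langle S,A,R,T,\gamma\rangle$ with finite state and action sets, rewards in $[0,\rmax]$ for some $\rmax>0$, and $0\le\gamma<1$. The model is $\hat M=\langle S,A,R,\hat T,\gamma\rangle$. Put $B=\rmax/(1-\gamma)$. Inequalities between vectors are entrywise, and a scalar in such an inequality stands for a constant vector.

A stationary, possibly stochastic policy $p$ induces a reward vector $R^p$ and transition matrices $T^p$ and $\hat T^p$. Its \emph{value vectors} in $M$ and $\hat M$ lie in $[0,B]^S$ and satisfy
\begin{equation}
v^p=R^p+\gamma T^pv^p,\qquad \hat v^p=R^p+\gamma\hat T^p\hat v^p.
\label{e:bellman}
\end{equation}
The scalar values $V^p_M$ and $V^p_{\hat M}$ are the averages of these vectors under a fixed distribution over states, so entrywise bounds imply scalar ones. Throughout, $\pi$ is a fixed optimal policy for $M$.

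For $\eps\in[0,1]$, an \emph{$\eps$-greedy policy} follows a deterministic policy, except that at each step it acts uniformly at random with probability $\eps$. As in \citet{arumugam18}, the \emph{optimal $\eps$-greedy policy} $\hat\rho$ for $\hat M$ is defined by the Bellman equation
\begin{equation}
\hat v^{\hat\rho}(s)=(1-\eps)\max_a\hat Q(s,a)+\frac{\eps}{|A|}\sum_a\hat Q(s,a),
\label{e:soft}
\end{equation}
where $\hat Q(s,a)=R(s,a)+\gamma\,\hat T(s,a)\cdot\hat v^{\hat\rho}\ge0$ and ties are broken by a fixed rule.

We use the usual contraction step in the following form. For a vector $x$, a scalar $c$, a stochastic matrix $P$, and $0\le\lambda<1$,
\begin{equation}
x\le c+\lambda Px\quad\Longrightarrow\quad x\le\frac{c}{1-\lambda}.
\label{e:max}
\end{equation}
Indeed, the largest entry $m$ of $x$ satisfies $m\le c+\lambda m$.

\section{Restricted Planning}
\label{s:restricted}

Section~\ref{s:general} treats an arbitrary policy class. Section~\ref{s:greedy} gives the direct argument for epsilon-greedy policies.

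\subsection{General Bounds}
\label{s:general}

We begin with the general theorem.

\begin{theorem}[\citealp{arumugam18}, Theorem 1]
\label{t:general}
Let $\check\Pi$ be any set of policies, and let $\rho$ and $\hat\rho$ maximize $V^p_M$ and $V^p_{\hat M}$, respectively, over $p\in\check\Pi$. With $\Delta=\sup_{p\in\check\Pi}|V^p_M-V^p_{\hat M}|$,
\begin{equation}
|V^\pi_M-V^{\hat\rho}_M|\le|V^\pi_M-V^\rho_M|+2\Delta.
\label{e:general}
\end{equation}
\end{theorem}

\begin{proof}
Using optimality and the definition of $\Delta$ in alternation,
\[
V^\rho_M\;\ge\;V^{\hat\rho}_M\;\ge\;V^{\hat\rho}_{\hat M}-\Delta\;\ge\;V^\rho_{\hat M}-\Delta\;\ge\;V^\rho_M-2\Delta.
\]
Hence $|V^\rho_M-V^{\hat\rho}_M|\le2\Delta$, and the triangle inequality gives \eqref{e:general}.
\end{proof}

The proof uses only that the values are real numbers. It therefore covers infinite state spaces, rewards of either sign, and any weighting of the states.

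For the rest of this subsection, $\hat T(s,a)$ is the empirical distribution of $n$ independent draws from $T(s,a)$, and $\check\Pi$ is a finite nonempty set fixed before sampling. Given $\delta\in(0,1)$, put
\begin{equation}
\eta=B\sqrt{\frac1{2n}\log\frac{2|S||A||\check\Pi|}{\delta}}.
\label{e:eta}
\end{equation}
For a policy $p$ and a choice of sign, let $E^\pm_p$ be the event that $\pm(\hat T^p-T^p)v^p\le\eta$.

\begin{lemma}
\label{l:sample}
For any fixed policy $p$ and either sign, $E^\pm_p$ fails with probability at most $\delta/(2|\check\Pi|)$. When it holds,
\[
\pm(\hat v^p-v^p)\le\frac{\gamma\eta}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
The inequality of \citet{hoeffding63} says that the mean of $n$ independent variables, each confined to an interval of length $B$, exceeds its expectation by more than $\eta$ with probability at most $e^{-2n\eta^2/B^2}$. By \eqref{e:eta}, this equals $\delta/(2|S||A||\check\Pi|)$. As $v^p$ does not depend on the sample, $\pm\hat T(s,a)\cdot v^p$ is such a mean. A union bound over $(s,a)$, followed by averaging over the actions of $p$, gives the first claim. For the second, subtract the equations in \eqref{e:bellman}:
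\[
\hat v^p-v^p=\gamma(\hat T^p-T^p)v^p+\gamma\hat T^p(\hat v^p-v^p).
\]
Now apply \eqref{e:max} to $x=\pm(\hat v^p-v^p)$.
\end{proof}

Taking both signs and all $p\in\check\Pi$ shows that, with probability at least $1-\delta$,
\[
2\Delta\le\frac{2\gamma\rmax}{(1-\gamma)^2}\sqrt{\frac1{2n}\log\frac{2|S||A||\check\Pi|}{\delta}}.
\]
This is Lemma~1 of \citet{arumugam18}, with a factor of $\gamma$ to spare.

\subsection{Bound for Epsilon-Greedy Policies}
\label{s:greedy}

Put $\beta=\gamma(1-\eps)$. The next lemma contains the simplification: it changes the policy and the MDP in a single step.

\begin{lemma}
\label{l:direct}
Let $\hat T$ be any transition function, and let $\hat\rho$ be the optimal $\eps$-greedy policy for $\hat M$. If $(T^\pi-\hat T^\pi)v^\pi\le c$ for a scalar $c$, then
\[
v^\pi-\hat v^{\hat\rho}\le\frac{\eps B+\beta c}{1-\beta}.
\]
\end{lemma}

\begin{proof}
We have
\begin{align}
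\hat v^{\hat\rho}&\ge(1-\eps)R^\pi+\beta\hat T^\pi\hat v^{\hat\rho},
\label{e:lower}\\
v^\pi&\le(1-\eps)R^\pi+\beta\hat T^\pi v^\pi+\eps B+\beta c.
\label{e:upper}
\end{align}
For \eqref{e:lower}, drop the nonnegative sum in \eqref{e:soft} and replace the maximizing action by the choice of $\pi$. For \eqref{e:upper}, write $v^\pi=(1-\eps)(R^\pi+\gamma T^\pi v^\pi)+\eps v^\pi$ and use the hypothesis and $v^\pi\le B$. Subtract \eqref{e:lower} from \eqref{e:upper} and apply \eqref{e:max} with $\lambda=\beta$.
\end{proof}

The case $\hat T=T$, $c=0$ shows that the optimal $\eps$-greedy policy $\rho$ for $M$ satisfies
\[
0\le v^\pi-v^\rho\le\frac{\eps\rmax}{(1-\gamma)(1-\gamma(1-\eps))},
\]
which is Lemma~2 of \citet{arumugam18}. The case $c=\eta$ gives the finite-sample guarantee.

\begin{theorem}
\label{t:greedy}
Let $\hat T$ be estimated from $n$ independent draws for each state--action pair, and let $\hat\rho$ be the optimal $\eps$-greedy policy for $\hat M$. Let $\check\Pi$ be a finite set of policies, fixed before sampling, that contains $\hat\rho$ for every sample. With $\eta$ as in \eqref{e:eta} and probability at least $1-\delta$,
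\[
0\le v^\pi-v^{\hat\rho}\le\frac{\eps B}{1-\beta}+\left(\frac{\beta}{1-\beta}+\frac{\gamma}{1-\gamma}\right)\eta.
\]
\end{theorem}

\begin{proof}
The lower bound is the optimality of $\pi$. The events $E^-_\pi$ and $E^+_p$ for $p\in\check\Pi$ number at most $2|\check\Pi|$, so by Lemma~\ref{l:sample} they all hold with probability at least $1-\delta$. When they do, Lemmas~\ref{l:direct} and~\ref{l:sample} give, respectively,
\[
v^\pi-\hat v^{\hat\rho}\le\frac{\eps B+\beta\eta}{1-\beta},
\qquad
\hat v^{\hat\rho}-v^{\hat\rho}\le\frac{\gamma\eta}{1-\gamma}.
\]
Add the two.
\end{proof}

One may take $\check\Pi$ to be all $\eps$-greedy policies, or only those that the planner returns for some transition function. For either class, chaining the three results of \citet{arumugam18} bounds the scalar loss by
\[
\frac{\eps B}{1-\beta}+\frac{2}{1-\gamma}\,\eta.
\]
Since $\beta\le\gamma<1$, Theorem~\ref{t:greedy} has the same first term and a smaller second term, and it holds at every state.

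The original route passes through two intermediate policies: an $\eps$-greedy version of $\pi$, and the restricted optimum $\rho$. It expands two value vectors as matrix power series, compares the matrix powers entrywise, sums the resulting series, and finally invokes Theorem~\ref{t:general}. The proof of Theorem~\ref{t:greedy} uses none of these steps. Apart from the concentration bound, which both routes need, it consists of two applications of \eqref{e:max}.

\section{Required Premises}
\label{s:premises}

The proof of Theorem~\ref{t:general} draws four inequalities from the hypotheses. To see whether fewer could do, call the following inequalities, for $p\in\check\Pi$, the \emph{premises}:
\begin{gather*}
V^p_M\le V^\pi_M,\qquad V^p_M\le V^\rho_M,\qquad V^p_{\hat M}\le V^{\hat\rho}_{\hat M},\\
V^p_M\le V^p_{\hat M}+\Delta,\qquad V^p_{\hat M}\le V^p_M+\Delta.
\end{gather*}

\begin{proposition}
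\label{p:four}
Suppose $\rho\ne\hat\rho$, and regard $\Delta\ge0$, $V^\pi_M$, and the values of the policies in $\check\Pi$ as separate real variables. Any set of premises that implies \eqref{e:general} has at least four members.
\end{proposition}

\begin{proof}
Set $\Delta=0$ and $V^\pi_M=V^\rho_M$, and give each member of $\check\Pi\setminus\{\rho,\hat\rho\}$ the value $0$ in both MDPs. Each row below completes the assignment so that \eqref{e:general} reads $1\le0$. The last column lists all the premises that the row violates.
\[
\begin{array}{cccc|l}
V^\rho_M&V^\rho_{\hat M}&V^{\hat\rho}_{\hat M}&V^{\hat\rho}_M&\text{violated premises}\\[3pt]\hline
1&0&0&0&V^\rho_M\le V^\rho_{\hat M}+\Delta\\[3pt]
1&1&0&0&V^\rho_{\hat M}\le V^{\hat\rho}_{\hat M}\\[3pt]
1&1&1&0&V^{\hat\rho}_{\hat M}\le V^{\hat\rho}_M+\Delta\\[3pt]
0&0&1&1&V^{\hat\rho}_M\le V^\rho_M,\quad V^{\hat\rho}_M\le V^\pi_M
\end{array}
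\]
A set that implies \eqref{e:general} must contain a violated premise from every row, and the four lists are disjoint.
\end{proof}

The textbook proof therefore uses as few premises as possible. This count is only one measure of simplicity, and the proposition says nothing about others.

\section{Related Work}
\label{s:related}

We group earlier work by the step it bears on: (1) selecting a policy, (2) evaluating a policy in a model, or (3) mixing in random actions.

\subsection{Selecting Policies}

Theorem~\ref{t:general} is the planning form of the fact that empirical risk minimization loses at most twice the uniform deviation. \citet[Lemma~8.2]{devroye96} state this fact and credit it to Vapnik and Chervonenkis. Our chain of inequalities is that of \citet[Lemma~4.2]{shalev14}, with values in place of risks, and we claim no novelty for it.

\subsection{Evaluating Policies}

Lemma~\ref{l:sample} is also standard. It is a form of the simulation lemma of \citet{kearns02}, and applying Hoeffding's inequality to each policy's true value function follows \citet{jiang15}. For unrestricted planning, it is routine to split the loss at the model's optimal value and to control one half using only the true optimal policy. \citet{agarwal20} do so, and their more involved analysis obtains sharper rates with no dependence on the number of policies. Theorem~\ref{t:greedy} uses the same split, with Lemma~\ref{l:direct} making up for the fact that $\pi$ need not belong to the restricted class.

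\subsection{Mixing Policies}

The denominator $1-\gamma(1-\eps)$ appears in the analysis of mixture policies by \citet{kakade02}, who track the probability that no deviation has yet occurred and sum over time. \citet{lobel24} proved a tight simulation lemma that yields Lemma~2 of \citet{arumugam18} when rewards are scaled to $[0,1]$, the reward error is $\eps$, and the $L_1$ transition error is $2\eps$. Their proof bounds the overlap of two state distributions by induction on time and then sums a series. Lemma~\ref{l:direct} reaches the same constant for epsilon-greedy policies from a single Bellman step.

The closest use of Bellman operators is that of \citet{shani19}, who study policies that are optimal given their own exploration and bound their loss by a bias term plus a term proportional to value-function error. \citet{rathnam21} express both reduced discounting and epsilon-greedy planning as averaging the transition matrix with a second matrix, which is zero in the case of discounting. In their terms, \eqref{e:lower} bounds the second kind of averaging by the first. Our contribution is to apply this comparison across the two MDPs at once, which removes the remaining steps from the analysis.

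\section{Conclusion}
\label{s:conclusion}

The finite-sample guarantee for epsilon-greedy planning follows from two Bellman comparisons and Hoeffding's inequality, and the shorter proof gives a slightly better bound. The general theorem of \citet{arumugam18} is not needed for it. That theorem has a classical one-line proof, which we have matched but not shortened.

\citet{arumugam18} suggested that random actions may work by shortening the effective horizon. Theorem~\ref{t:greedy} is consistent with this view, as one of its two estimation terms carries the discount $\gamma(1-\eps)$. We leave open whether the other can carry it as well without an increase in the exploration term.

\end{document}
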